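# Direct proofs for branch greedy, almost greedy and semi-greedy systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dilworth, Kutzarova, Schlumprecht and Wojtaszczyk showed that when a weak thresholding algorithm approximates almost optimally, so does ordinary thresholding. We give short proofs of their theorems which do not pass through democracy or the characterizations of greedy and almost greedy bases. In the hardest case we show that a finite or Schauder basis with basis constant $\beta$, which is branch semi-greedy with constant $K$ and weakness parameter $\tau$, is almost greedy with constant $9K(1+\beta)^2/\tau$. No cotype assumption is needed. The branch greedy and branch almost greedy cases are proved for all semi-normalized bounded Markushevich bases. We also shorten the proof that convergence and boundedness of a branch greedy algorithm are equivalent under their condition (H1).

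*Keywords:* Thresholding greedy algorithm; Weak thresholding; Almost greedy basis; Semi-greedy basis

**Contents**

1. Introduction
2. Weak thresholding sets
3. Branch greedy systems
4. Branch almost greedy systems
5. Branch semi-greedy systems
6. Convergence

## 1. Introduction

Let $X$ be a real or complex Banach space, of finite or infinite dimension, with a semi-normalized bounded Markushevich basis $(e_i)$. Write $x_i=e_i^*(x)$ and, for finite $A$, $P_Ax=\sum_{i\in A}x_ie_i$. The *Thresholding Greedy Algorithm* [9] approximates $x$ by $P_Ax$, where $A$ is a *greedy set* for $x$, meaning that $|x_i|\ge|x_j|$ whenever $i\in A$ and $j\notin A$. Its error is measured against

$$\sigma_m(x)=\inf\{\|x-y\|:|\operatorname{supp}y|\le m\},\qquad \tilde\sigma_m(x)=\inf\{\|x-P_Bx\|:|B|\le m\}.$$

The system is *greedy* [9] with constant $C$ if $\|x-P_Ax\|\le C\sigma_{|A|}(x)$ for all $x$ and all greedy sets $A$. It is *almost greedy* [5] if the same holds with $\tilde\sigma$ in place of $\sigma$. It is *semi-greedy* [4] if, for all such $x$ and $A$, some $z$ supported in $A$ satisfies $\|x-z\|\le C\sigma_{|A|}(x)$.

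Weak thresholding allows the algorithm to select any coefficient whose modulus is at least $\tau$ times the largest remaining one. Gogyan [8] used this freedom to obtain a convergent algorithm for the Haar basis of $L_1[0,1]$, where ordinary thresholding can diverge. Dilworth, Kutzarova, Schlumprecht and Wojtaszczyk [7] called such selection rules *branch greedy algorithms*. Their main result is that the freedom does not help when almost optimal approximation is required. We prove it in the following form, where $K$ is the constant in the hypothesis.

1. A branch greedy system is greedy with constant $K+K^2(\tau^{-1}-1)$ (Theorem 3.2; cf. [7, Corollary 5.3]).
2. A branch almost greedy system is almost greedy with constant $5K^4/\tau^4$ (Theorem 4.2; cf. [7, Theorem 6.4 and Corollary 6.5]).
3. A branch semi-greedy system with finite basis constant $\beta$ is almost greedy with constant $9K(1+\beta)^2/\tau$ (Theorem 5.3; cf. [7, Theorem 7.7]).

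The third statement is the difficult one. In [7] its constant also depends on the cotype of $X$, and the proof combines superdemocracy, a growth estimate for the fundamental function, and an iteration. Berná [3] removed cotype for $\tau=1$ and infinite Schauder bases. Berasategui and Lassalle [2] treated weak thresholding for Markushevich bases of infinite-dimensional spaces, and studied finite systems in their Section 5. Thus the removal of cotype is not new. We do not reprove their semi-greedy theorem for bases with $\beta=\infty$.

The proofs in [7, Sections 6 and 7], [3, Theorem 1.10] and [2, Proposition 2.3] share a plan. One compares vectors with a constant-coefficient vector on an unused set of indices. One then proves, separately, that the system is *quasi-greedy* (greedy projections are uniformly bounded) and *democratic* (sums of equally many basis vectors have comparable norms). Finally one invokes the theorem of [5] that these two properties imply almost greediness. In finite dimensions there may be too few unused indices, which causes further work in [7].

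We omit all of these steps, because the vectors under study can be compared with each other directly. In Section 4 we compare the coefficients that weak thresholding selects wrongly with those that it misses. In Section 5 we cut the index set in two, so that the large coefficients on each side control the small ones on the other. Finite and infinite systems are handled together, and no result on greedy bases is quoted in the proofs. The bound in the third statement is linear in $K$, whereas the quasi-greedy and superdemocracy bounds in [3] are quadratic. Its order $K/\tau$ is optimal.

Several ingredients are borrowed. Forcing a selection by rescaling part of a vector is standard [9, 7], and projecting away the selected block is the device of [4, 3]. Comparing a weak thresholding set with a greedy set goes back to [10]. The choice of the cut is due to Dilworth and Khurana [6, Lemma 2.8 and Theorem 4.4], who used it to prove democracy and related estimates. Our contribution in Section 5 is to apply that cut to an arbitrary vector and the support of its approximant, which yields almost greediness at once.

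Section 2 contains the one elementary fact on which Sections 3–5 rest. Section 6 is independent of these three sections and gives a short proof of the convergence theorem [7, Theorem 3.7].

## 2. Weak thresholding sets

The index set is $\{1,\dots,N\}$ or $\mathbb N$, and cardinalities never exceed $\dim X$. Our standing assumption means that $(e_i)$ has dense span, that the coefficients determine the vector, and that $(e_i)$ and $(e_i^*)$ are bounded. In particular, only finitely many coefficients of a vector exceed a given positive number in modulus. Put $\|x\|_\infty=\max_i|x_i|$, and fix $0<\tau\le1$ and $K\ge1$.

A finite set $W$ is a *$\tau$-thresholding set* for $x$ if
$$|x_i|\ge\tau|x_j|\qquad(i\in W,\ j\notin W).$$

Following [7], call an index $i$ *admissible* for $x\neq0$ if $|x_i|\ge\tau\|x\|_\infty$. A *branch greedy algorithm* is a rule which assigns an index to each $x\ne0$, subject to three conditions:

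(a) the index is admissible;

(b) it is unchanged when $x$ is multiplied by a nonzero scalar;

(c) it depends only on the set of admissible indices and the coefficients at those indices.

The selected term is subtracted, and the rule is applied to the remainder. Let $\mathcal G^\tau_m(x)$ be the sum of the first $m$ selected terms, with $\mathcal G_m^\tau(x)=x$ once the support is exhausted. By (a), the first $m$ selected indices form a $\tau$-thresholding set, which we call the *branch set* of size $m$. If the support is exhausted earlier, we complete this set arbitrarily. Conditions (b) and (c) are used only in Section 6.

**Lemma 2.1.** *Let $W$ be a $\tau$-thresholding set for $x$, and suppose that $x$ has at least $|W|$ coefficients of modulus at least $t$. Then $|x_i|\ge\tau t$ for all $i\in W$.*

**Proof.** Choose $|W|$ indices at which $|x_j|\ge t$. Either they make up $W$, or one of them lies outside $W$. The conclusion holds in both cases. □

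In particular, if $\tau\min_{i\in E}|x_i|>\|x-P_Ex\|_\infty$, then $E$ is the only $\tau$-thresholding set of size $|E|$. We then say that $E$ is *forced*.

## 3. Branch greedy systems

**Definition 3.1.** The system is $WG(\tau)$ with constant $K$ if, for all $x$ and $m$, some $\tau$-thresholding set $W$ of size $m$ satisfies
$$\|x-P_Wx\|\le K\sigma_m(x).$$
It is *branch greedy* if the branch sets of a fixed algorithm can serve as $W$.

**Theorem 3.2.** *If $(e_i)$ is $WG(\tau)$ with constant $K$, then $\|P_E\|\le K$ for every finite $E$, and $(e_i)$ is greedy with constant $K+K^2(\tau^{-1}-1)$.*

**Proof.** The first assertion is proved as in [7]. For large $\lambda$, the set $E$ is forced for $x+\lambda\sum_{i\in E}e_i$, and hence $\|x-P_Ex\|\le K\|x\|$. If $x$ is finitely supported, we may replace $E$ by $\operatorname{supp}x\setminus E$ to get $\|P_Ex\|\le K\|x\|$. Density gives $\|P_E\|\le K$.

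Let $A$ be a nonempty greedy set for $x$. We may assume that $x_i\ne0$ on $A$, since otherwise $x=P_Ax$. For $\lambda>1/\tau$, the set $A$ is forced for $x+(\lambda-1)P_Ax$. Let $y$ be supported in $B$, where $|B|\le|A|$. Using the approximant $y+(\lambda-1)P_{A\cap B}x$, we obtain
$$\|x-P_Ax\|\le K\big\|(x-y)+(\lambda-1)P_{A\setminus B}(x-y)\big\|\le K\big(1+(\lambda-1)K\big)\|x-y\|.$$
Let $\lambda\downarrow1/\tau$. □

## 4. Branch almost greedy systems

**Definition 4.1.** The system is $WAG(\tau)$ with constant $K$ (see [2]) if, for all $x$ and $m$, some $\tau$-thresholding set $W$ of size $m$ satisfies
$$\|x-P_Wx\|\le K\tilde\sigma_m(x).\tag{1}$$
It is *branch almost greedy* if the branch sets of a fixed algorithm can serve as $W$.

**Theorem 4.2.** *If $(e_i)$ is $WAG(\tau)$ with constant $K$, then it is almost greedy with constant $5K^4/\tau^4$.*

**Proof.** Let $f\neq0$ and $g$ have disjoint finite supports, with $|\operatorname{supp}g|\le|\operatorname{supp}f|$. Then
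$$\|g\|_\infty\le\tau\min_{i\in\operatorname{supp}f}|f_i|\quad\Longrightarrow\quad\|g\|\le K\|f\|.\tag{2}$$
Indeed, for $0<\theta<1$ the support of $f$ is forced for $f+\theta g$, so (1) gives $\|\theta g\|\le K\|f\|$.

Let $A$ be a greedy set of size $m\ge1$ for $x$. As before, we may assume that $t=\min_{i\in A}|x_i|>0$. Take $W$ as in (1). We may assume that $k=|A\setminus W|=|W\setminus A|$ is positive. Write
$$x-P_Ax=r+p-q,\qquad r=x-P_Wx,\quad p=P_{W\setminus A}x,\quad q=P_{A\setminus W}x.$$

On $W\setminus A$ we have $|p_i|\ge\tau\|q\|_\infty>0$. Hence (2), applied to $p$ and $\tau^2q$, gives
$$\|q\|\le K\tau^{-2}\|p\|.$$

Now apply (1) to $r$ with size $k$, and let $V$ be the resulting set. Then $f=P_Vr$ satisfies $\|f\|\le(1+K)\|r\|$. The $k$ coefficients of $r$ on $A\setminus W$ have modulus at least $t$, so $|f_i|\ge\tau t$ on $V$ by Lemma 2.1. In particular, $V$ is disjoint from $W$. Since $\|p\|_\infty\le t$, we may apply (2) to $f$ and $\tau^2p$, obtaining
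$$\|p\|\le K(1+K)\tau^{-2}\|r\|.$$
Therefore
$$\|x-P_Ax\|\le\Big(1+\frac{K(1+K)}{\tau^2}\Big(1+\frac K{\tau^2}\Big)\Big)\|r\|\le\frac{5K^4}{\tau^4}\,\tilde\sigma_m(x).\qquad\square$$

**Remark 4.3.** The auxiliary constants of [7, Theorems 5.2 and 6.4] are also recovered. Write $1_A=\sum_{i\in A}e_i$ and let $|B|\le|A|$. In the $WG(\tau)$ case, (2) and Theorem 3.2 give
$$\|1_B\|\le\|1_{B\setminus A}\|+\|1_{A\cap B}\|\le K(1+\tau^{-1})\|1_A\|.$$
In the $WAG(\tau)$ case, the quasi-greedy constant is at most $1+5K^4/\tau^4$. For democracy, run the last proof with $x=1_{A\cup B}$ and the greedy set $A\setminus B$. All nonzero coefficients equal $1$, so $\tau^2$ can be replaced by $\tau$ in both applications of (2). This gives
$$\|1_B\|\le2K^2(1+K)\tau^{-1}(1+K/\tau)\|1_A\|.$$
The last two bounds are smaller than those in [7].

## 5. Branch semi-greedy systems

In this section we assume that the *basis constant* $\beta=\sup_n\|P_{\{1,\dots,n\}}\|$ is finite. Thus $(e_i)$ is a finite basis or a Schauder basis. For a cofinite set $J$ put $P_J=I-P_{J^c}$. If $J$ is an initial or final interval of the index set, then $P_J$ and $P_{J^c}$ have norm at most $\gamma:=1+\beta$.

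**Definition 5.1.** The system is $WSG(\tau)$ with constant $K$ (see [2]) if, for all $x$ and $m$, there are a $\tau$-thresholding set $W$ of size $m$ and a vector $z$ supported in $W$ such that
$$\|x-z\|\le K\sigma_m(x).\tag{3}$$
It is *branch semi-greedy* if the branch sets of a fixed algorithm can serve as $W$.

**Lemma 5.2.** *Let $(e_i)$ be $WSG(\tau)$ with constant $K$, and put $M=3K\gamma^2/\tau$. If $u$ has at least $k$ coefficients of modulus at least $\|v\|_\infty$, then*
$$\|v\|\le M\big(\|u\|+\sigma_k(v)\big).$$

**Proof.** We may assume that $v\ne0$ and $k\ge1$. Let $E$ be a set of $k$ indices at which $|u_i|\ge\|v\|_\infty$. Let $y$ be any vector supported in a set $F$ of size $k$. Define the *weight* of a set $J$ to be $|E\cap J|+|F\cap J|$, so that the total weight is $2k$. We claim that every initial or final interval $J$ of weight at most $k$ satisfies
$$\|P_Jv\|\le K\gamma^2\big(\tau^{-1}\|u\|+\|v-y\|\big).\tag{4}$$

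Put $m=|E\setminus J|$. The condition on the weight says that $|F\cap J|\le m$. For $0<\theta<\tau$, apply (3) with this $m$ to
$$x=P_{J^c}u+\theta P_Jv.$$
This vector has $m$ coefficients of modulus at least $\|v\|_\infty$, while its coefficients in $J$ have modulus less than $\tau\|v\|_\infty$. By Lemma 2.1, $W$ misses $J$, and so $P_J(x-z)=\theta P_Jv$. Since $P_Jy$ has at most $m$ terms,
$$\theta\|P_Jv\|\le\gamma K\sigma_m(x)\le\gamma K\|x-\theta P_Jy\|\le\gamma^2K\big(\|u\|+\theta\|v-y\|\big).$$
Letting $\theta\uparrow\tau$ proves (4).

Now take the longest initial interval of weight at most $k$. Its weight is $k$ or $k-1$. In the first case its complement also has weight $k$. In the second case the next index $j$ lies in $E\cap F$, and the indices after $j$ have total weight $k-1$. Thus $v$ is the sum of two vectors covered by (4) and possibly one term $v_je_j$ with $j\in E$. For that term, $\|v_je_j\|\le\|u_je_j\|\le2\beta\|u\|$. Since $2\beta\le\gamma^2$, we get $\|v\|\le M(\|u\|+\|v-y\|)$. Take the infimum over $y$. □

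**Theorem 5.3.** *Let $(e_i)$ be a finite or Schauder basis with basis constant $\beta$. If it is $WSG(\tau)$ with constant $K$, then it is almost greedy with constant $9K(1+\beta)^2/\tau$.*

**Proof.** Let $A$ be a greedy set for $x$ and let $|B|\le|A|$. Put $u=x-P_Bx$ and $k=|A\setminus B|\ge|B\setminus A|$. Write
$$x-P_Ax=v+v',\qquad v=x-P_{A\cup B}x,\quad v'=P_{B\setminus A}x.$$
The $k$ coefficients of $u$ on $A\setminus B$ are at least as large in modulus as all coefficients of $v$ and $v'$. Moreover, $\sigma_k(v)\le\|v+P_{A\setminus B}x\|=\|u\|$ and $\sigma_k(v')=0$. Lemma 5.2 gives $\|x-P_Ax\|\le2M\|u\|+M\|u\|$. □

This completes the proof of the main result.

**Remark 5.4.** The order $K/\tau$ cannot be improved. Give $\mathbb R^2$ the norm $|x_1|+(K/\tau)|x_2|$, so that $\beta=1$. Select the second index whenever it is admissible, and the first otherwise. The error after one step is $\sigma_1(x)$ in the former case and at most $K\sigma_1(x)$ in the latter. Hence the basis is branch semi-greedy with constant $K$. The vector $e_1+e_2$ and its greedy set $\{1\}$ show that the almost greedy constant is at least $K/\tau$.

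Lemma 5.2 contains the superdemocracy estimates of [7, Theorem 7.4 and Proposition 7.5] as the case $\sigma_k(v)=0$. Together with a variant of the truncation argument of [4], it also gives [7, Corollary 7.8] without the cotype assumption.

**Corollary 5.5.** *Fix a branch greedy algorithm for a finite or Schauder basis. Then the basis is branch semi-greedy if and only if it is semi-greedy.*

**Proof.** Either property implies $WSG(\tau)$, so Lemma 5.2 and Theorem 5.3 apply. It suffices to show that (3) holds, with a larger constant, for *every* $\tau$-thresholding set $W$ for $x$, since these include the greedy sets and the branch sets.

We may assume that $s=\|x-P_Wx\|_\infty>0$. Let $y$ be supported in $B$, where $|B|=|W|$, and put
$$u=x-y,\qquad G=\{i:|u_i|>s\},\qquad w=u-P_Gu,\qquad d=P_{B\setminus W}(x-w).$$
Since $G$ is greedy for $u$, we have $\|w\|\le3M\|u\|$. The vector $d$ has at most $|W\setminus B|$ terms and $\|d\|_\infty\le2s$, while $|u_i|\ge\tau s$ on $W\setminus B$. Lemma 5.2, applied to $u$ and $\tau d/2$, gives $\|d\|\le2M\tau^{-1}\|u\|$.

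The vector $z=x-w-d$ vanishes on $B\setminus W$ by the definition of $d$. It vanishes outside $B\cup W$ because $w_i=u_i=x_i$ there. Hence $z$ is supported in $W$, and $\|x-z\|\le(3+2/\tau)M\|x-y\|$. Take the infimum over $y$; the distance from $x$ to the span of $(e_i)_{i\in W}$ is attained. □

## 6. Convergence

We return to Markushevich bases and suppose that $X$ is infinite-dimensional. The following condition on a branch greedy algorithm was introduced in [7].

**(H1)** Each finite set $A$ is contained in a finite set $\bar A$ with this property: if $\operatorname{supp}(x-y)\subseteq A$ and $m\ge1$, then $\mathcal G_m^\tau(x)-\mathcal G_n^\tau(y)$ is supported in $\bar A$ for some $n\ge1$.

The next theorem is [7, Theorem 3.7], which extends a theorem of Wojtaszczyk [11]. The proof that boundedness implies convergence condenses the one in [7]. For the converse we replace the gliding hump construction by Baire's theorem; see [1] for a category argument for ordinary thresholding. Because the algorithm need not be norm continuous, we use a finer metric.

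**Theorem 6.1.** *Let a branch greedy algorithm satisfy* (H1). *Then $\mathcal G_m^\tau(x)\to x$ for all $x$ if and only if there is a constant $C$ such that $\|\mathcal G_m^\tau(x)\|\le C\|x\|$ for all $x$ and $m$.*

**Proof.** Suppose that $C$ exists. Every $i\in\operatorname{supp}x$ is eventually selected, because only finitely many coefficients have modulus at least $\tau|x_i|$. So we may assume that $x$ has infinite support.

Given $\varepsilon>0$, choose $y$ with $\|y\|<\varepsilon$ and $A=\operatorname{supp}(x-y)$ finite. Let $n=n(m)$ be given by (H1). Counting nonzero coefficients outside $\bar A$ shows that $n\ge m-|\bar A|$. For large $m$, therefore, $x-\mathcal G_m^\tau(x)$ and $y-\mathcal G_n^\tau(y)$ both vanish on $\bar A$. They also agree outside $\bar A$, so they are equal. Hence $\|x-\mathcal G_m^\tau(x)\|\le(1+C)\varepsilon$ for large $m$.

Conversely, suppose that the algorithm converges. Then $\Phi(x)=\sup_m\|\mathcal G_m^\tau(x)\|$ is finite everywhere. Equip $X$ with the metric
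$$d(x,y)=\|x-y\|+\sum_{i\in\operatorname{supp}(x-y)}2^{-i}.$$
It is complete, since a Cauchy sequence converges in norm and each of its coordinates is eventually constant. A neighbourhood base at $x$ is given by
$$U(x,A,\varepsilon)=\{x+h:P_Ah=0,\ \|h\|<\varepsilon\}\qquad(A\text{ finite},\ \varepsilon>0).$$
Finitely supported vectors remain dense: if such a vector $z$ is close to $x$ in norm, then $z+P_A(x-z)\in U(x,A,\varepsilon)$.

We check that $\Phi$ is lower semicontinuous for $d$. Let $1\le m\le|\operatorname{supp}x|$, and let $\delta$ be the least modulus among the first $m$ selected coefficients of $x$. Every $x'$ sufficiently close to $x$ agrees with $x$ on the finite set $\{i:|x_i|\ge\tau\delta/2\}$ and has $|x_i'|<\tau\delta$ elsewhere. By (c) and induction, the first $m$ selections for $x$ and $x'$ coincide. Thus $\mathcal G_m^\tau$ is constant near $x$. Such $m$ suffice to compute $\Phi(x)$, so lower semicontinuity follows.

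By Baire's theorem, $\Phi\le L$ on some set $U(x^0,A,\varepsilon)$ with $x^0$ finitely supported. Enlarge $A$ to contain $\operatorname{supp}x^0$. If $\|y\|\le\varepsilon/(2\|I-P_A\|)$, then $x=x^0+y-P_Ay$ belongs to this set, and $\operatorname{supp}(y-x)\subseteq A$. By (H1), each $\mathcal G_m^\tau(y)$ differs from some $\mathcal G_n^\tau(x)$ only on $\bar A$. Hence
$$\Phi(y)\le L+\big(\|x^0\|_\infty+2\|y\|_\infty\big)\sum_{i\in\bar A}\|e_i\|.$$
So $\Phi$ is bounded on a norm ball about $0$, and (b) gives the constant $C$. □
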